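# Stochastic diagonal estimation: the eigenvector factor and Edelman's law for $V\odot V$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal of a symmetric matrix with eigenvector matrix $V$ is obtained by applying $V\odot V$ to its eigenvalues. Baston and Nakatsukasa bound the cost of stochastic diagonal estimation in terms of $\sigma_{\min}(V\odot V)$, and leave the value of this quantity open. We determine its distribution for Haar-distributed eigenvectors. In the orthogonal case,
$$\Pr\big(\sigma_{\min}(V\odot V)\le \sqrt2\,t\,n^{-3/2}\big)=\big(1+O(n^{-c})\big)\big(1-e^{-t-t^2/2}\big),$$
uniformly down to stretched-exponentially small $t$. This is Edelman's law for a real Gaussian matrix, although $V\odot V$ has only about half as many degrees of freedom as entries. Any fixed number of the smallest singular values also have the Gaussian joint limit, and both results hold for unitary $V$. They follow from a general criterion that assumes no independence.

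## 1 Introduction

Diagonals of matrices known only through matrix-vector products are needed in electronic structure calculations [2] and in second-order optimisation [18]. The standard estimator averages $s$ Rademacher queries,
$$R^s=\frac1s\sum_{k=1}^s v_k\odot Av_k .$$
Its error is governed by the off-diagonal mass of $A$ [1, 6, 8], which depends on both the eigenvalues and the eigenvectors.

### The eigenvector factor

If $A=V\Lambda V^T$ has eigenvalue vector $\lambda$, then its diagonal is $A_d=(V\odot V)\lambda$. Baston and Nakatsukasa [1, Section 7.3] deduce a query bound proportional to $1-\sigma_{\min}^2(V\odot V)$. They evaluate this factor for $V=I$ and leave its further analysis open.

### Random eigenvectors

The generic case, which is also the one in the synthetic experiments of [1], is a Haar-distributed $V$. The matrix $(|V_{ij}|^2)$ is then called a random *orthostochastic* or *unistochastic* matrix. These ensembles also arise as the Markov chains attached to quantum graphs [3, 19].

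The usual tools for smallest singular values rely on independence, which is absent here. Any $n-1$ rows determine the last. In the real case the whole matrix depends on $n(n-1)/2$ parameters, so it has no density even among doubly stochastic matrices.

### Contributions

We find the limiting law of the smallest singular value in both ensembles, with a polynomially small *relative* error that persists far into the lower tail. We also find the joint limit of the $k$ smallest singular values. We know of no earlier result giving even the order of magnitude of $\sigma_{\min}(V\odot V)$.

The same conclusions hold for any random matrix satisfying an approximately Gaussian integration by parts formula in its own singular basis.

### Outline of this work

Section 2 gives notation and background. Section 3 defines the criterion, and Section 4 states the results. Section 5 verifies the criterion for Haar eigenvectors. Sections 6 and 7 treat one and several singular values respectively, and Section 8 concludes.

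## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,N\rangle=\operatorname{tr}M^TN$. The diagonal matrix with diagonal $a$ is $D_a$, the matrix units are $E_{ij}$, and $J$ is the all-ones matrix. Let $\mathcal H\subset\mathbb R^n$ be the space of vectors with zero sum. Constants $C$ may change from line to line, and $n$ is always sufficiently large.

Let $V$ be Haar distributed on $O(n)$, with $\beta=1$, or on $U(n)$, with $\beta=2$. Put
$$B=V\odot\bar V,\qquad Y=\sqrt{\beta/2}\;n^{3/2}\,(B-J/n). \tag{1}$$
Since $B$ is doubly stochastic, its largest singular value is $1$, and the others are those of its restriction to $\mathcal H$. Regarding $Y$ as a map on $\mathcal H$, we write its singular value decomposition as
$$Y=\sum_{\alpha=1}^{n-1}\xi_\alpha u_\alpha w_\alpha^T,\qquad \xi_1\le\dots\le\xi_{n-1}.$$
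In particular, $\xi_1=\sqrt{\beta/2}\,n^{3/2}\sigma_{\min}(B)$. We use the same notation for other random maps on $\mathcal H$. The *Gaussian model* is the map with independent $N(0,n)$ entries in an orthonormal basis of $\mathcal H$.

### 2.2 Edelman's Law and Previous Work

For the Gaussian model, Edelman [7] proved that $\Pr(\xi_1>t)\to e^{-t-t^2/2}$. For i.i.d. entries, Rudelson and Vershynin [15] found the order of the lower tail, and Tao and Vu [17] proved Edelman's law. Sah, Sahasrabudhe and Sawhney [16] obtained the sharp constant in the tail. Che and Lopatto [5] treated sparse matrices using Dyson Brownian motion.

For $B$, Berkolaiko [3] showed in the unitary case that the second largest singular value tends to zero. Życzkowski, Kuś, Słomczyński and Sommers [19] studied spectra and averages of traces. Nguyen [13] proved the circular law for a different ensemble, the uniform distribution on doubly stochastic matrices.

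Several ideas below have precedents.

- Using Laplacian eigenfunctions in Stein's method follows Meckes [10].
- Bourgade and Huang [4] showed that the identities obtained by integration by parts, called loop equations, characterise local statistics in the bulk and at a soft edge. We apply that principle at the hard edge, without using their theorems.
- Differential systems like that of Section 7 are classical for exact ensembles [9, 12].
- Step 4 of Section 6 is a differential version of the familiar translation of all eigenvalues in the Wishart density, as in [7].

### 2.3 Two cited results

**Lemma 1** ([11, Theorem 5.17]). *Let $V$ be Haar on $SO(n)$ or $U(n)$, and let $h$ be real and $K$-Lipschitz for the Frobenius norm. Then*
$$\Pr(|h-\mathbb Eh|\ge Kx)\le2e^{-(n-2)x^2/24}.$$

Suppose instead that $|h|\le h_0$ and that $h$ is $K$-Lipschitz only on a set $\mathcal E$. Applying Lemma 1 to a Lipschitz extension truncated at $\pm h_0$ gives
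$$\Pr\big(\mathcal E,\ |h-\mathbb Eh|\ge Kx+2h_0\Pr(\mathcal E^c)\big)\le2e^{-(n-2)x^2/24}. \tag{2}$$

**Lemma 2** ([14, Theorem 1], real square case). *In the Gaussian model, for each fixed $k$, the vector $(\xi_1,\dots,\xi_k)$ converges in distribution to a random vector in $(0,\infty)^k$.*

We address two questions.

1. What is the distribution of $\sigma_{\min}(B)$, including the probability that it is unusually small?
2. Do the constraints on $B$ affect the limiting joint law of its smallest singular values?

## 3 Definitions and Kernels

### 3.1 Definitions

Let $T$ be a bilinear form on matrices. If a matrix-valued function $M(Y)$ has derivative $dM[Z]=\sum_kP_k\langle Q_k,Z\rangle$, set
$$\operatorname{div}_TM=\sum_kT(P_k,Q_k)=\sum_{i,j,k,l}T(E_{ij},E_{kl})\frac{\partial M_{ij}}{\partial Y_{kl}}.$$

**Definition 1.** A random bilinear form $T$ is a **Stein kernel** for $Y$ if
$$\mathbb E\langle Y,M(Y)\rangle=n\,\mathbb E\operatorname{div}_TM(Y) \tag{3}$$
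for every Lipschitz $M$ that is almost surely differentiable at $Y$.

Equation (3) extends by linearity to complex-valued $M$. For (1), a kernel on $n\times n$ matrices restricts to a kernel on maps of $\mathcal H$, by composing $M$ with the orthogonal projection.

**Definition 2.** Fix $0<c\le1/5$ and put $L=n^c$. A random map $Y$ on $\mathcal H$ is **$c$-isotropic** if its singular values are almost surely distinct and nonzero, and it has a Stein kernel for which
$$\Theta:=\max_{\alpha,\gamma,\alpha',\gamma'}\big|T(u_\alpha w_\gamma^T,u_{\alpha'}w_{\gamma'}^T)-\delta_{\alpha\alpha'}\delta_{\gamma\gamma'}\big|$$
satisfies $\Theta\le3n$ almost surely and $\Pr(\Theta>L^{-5})\le e^{-L^2}$.

The Gaussian model qualifies, with $T=\langle\cdot,\cdot\rangle$ and $\Theta=0$.

### 3.2 The kernel of a Hadamard square

**Lemma 3.** *The matrix (1) has the Stein kernel*
$$T(M,N)=n\sum_{i,j}B_{ij}M_{ij}N_{ij}-n\operatorname{Re}\operatorname{tr}\big[(M\odot V)V^*(N\odot V)V^*\big]. \tag{4}$$

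*Proof.* Let $K$ run over an orthonormal basis of the Lie algebra, with inner product $\operatorname{Re}\operatorname{tr}K^*K'$. Let $\partial_K$ denote differentiation along $e^{xK}V$. For $P=vv^*$, with $v$ a column of $V$,
$$\sum_K\partial_K^2P=\sum_K(K^2P+PK^2+2KPK^*).$$
In the real case, $\sum K^2=-\frac{n-1}2I$ and $\sum KPK^*=\frac12(I-P)$. In the complex case these sums are $-nI$ and $I$. Taking diagonal entries gives
$$\sum_K\partial_K^2Y=-\beta nY.$$

For a constant real $M$, the gradient of $\langle M,B\rangle$ in the Lie algebra is
$$S(M)=(M\odot V)V^*-V(M\odot V)^*.$$
Expanding the product shows that $\operatorname{Re}\operatorname{tr}S(M)^*S(N)=2T(M,N)/n$. Integration by parts for Haar measure now gives
$$\mathbb E\langle Y,M(Y)\rangle=\frac1{\beta n}\sum_K\mathbb E\langle\partial_KY,\partial_KM\rangle=\frac1{\beta n}\cdot\frac{\beta n^3}2\cdot\frac2n\,\mathbb E\operatorname{div}_TM,$$
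which is (3). $\square$

## 4 Comparing the Ensembles

**Theorem 1.** *For $\beta=1$ and $\beta=2$, the matrix (1) is $c$-isotropic with $c=1/300$.*

**Theorem 2.** *If $Y$ is $c$-isotropic and $n\ge n_0(c)$, then for every $t\ge\exp(-n^c/2)$,*
$$\left|\frac{\Pr(\xi_1\le t)}{1-e^{-t-t^2/2}}-1\right|\le n^{-c}.$$
*In particular, this holds for $\xi_1=\sqrt{\beta/2}\,n^{3/2}\sigma_{\min}(V\odot\bar V)$ with $c=1/300$.*

**Theorem 3.** *For any sequence of $c$-isotropic maps, and in particular for (1), the vector $(\xi_1,\dots,\xi_k)$ converges in distribution to the limit in Lemma 2, for each fixed $k$.*

The exponent $1/300$ has not been optimised. Table 1 compares the results with those for independent entries.

*Table 1. Results for the normalised smallest singular value.*

| Ensemble | Conclusion |
|---|---|
| i.i.d., sufficiently many moments [17] | Edelman's law with additive error $n^{-c}$, and joint limits |
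| i.i.d. subgaussian [16] | Lower tail $(1+o(1))t+e^{-\Omega(n)}$ for $t=o(1)$ |
| $V\odot\bar V$ (this paper) | Edelman's law with relative error $n^{-c}$ for $t\ge e^{-n^c/2}$, and joint limits |

## 5 Isotropy of the kernel

For $\beta=1$ the form (4) has rank at most $n(n-1)/2$, so it is far from the Gaussian kernel in operator norm. We show that the two nevertheless nearly agree on rank-one matrices with flat factors, and then that all singular vectors of $Y$ are flat.

*Proof of Theorem 1.* Changing the sign of a column of $V$ changes neither $B$ nor $T$, so we may replace $O(n)$ by $SO(n)$ when applying Lemma 1. Put
$$\ell=n^{1/100},\qquad\mu=n^{-1/20},\qquad\mathcal F=\{a\in\mathcal H:\|a\|\le1,\ \|a\|_\infty\le\mu\}.$$

### Step 1: Submatrices

Let $\mathcal E$ be the event that, for all nonempty index sets $I,I'$ and with $k=\max(|I|,|I'|)$,
$$\|V_{II'}\|\le\ell\sqrt{k/n},\qquad\Big|\|V_{II'}\|_F-\sqrt{|I||I'|/n}\Big|\le\ell\sqrt{k/n}.$$

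For unit vectors $x,y$, the function $\operatorname{Re}x^*Vy$ is 1-Lipschitz with mean zero. The norm $\|V_{II'}\|$ is at most twice its maximum over two $1/4$-nets, each with at most $9^{2k}$ points. The function $\|V_{II'}\|_F$ is also 1-Lipschitz. Its variance is therefore at most $C/n$, so its mean is within $C/\sqrt n$ of $\sqrt{|I||I'|/n}$. Lemma 1 gives
$$\Pr(\mathcal E^c)\le\sum_{k\ge1}(Cn)^{2k}e^{-\ell^2k/C}\le e^{-\ell}.$$

We record three consequences of $\mathcal E$. First, $B_{ij}\le\ell^2/n$ for all $i,j$.

Second, for an integer $k$ with $\ell^2\le k\le n$,
$$|x^T(nB-J)y|\le C\ell/\sqrt k\quad\text{if }\ \|x\|_1,\|y\|_1\le1,\ \ \|x\|_\infty,\|y\|_\infty\le1/k. \tag{5}$$
It suffices to check this for nonnegative vectors. These are convex combinations of vectors $\mathbf 1_I/k$ with $|I|\le k$, and
$$\big|n\|V_{II'}\|_F^2-|I||I'|\big|\le2\ell k^{3/2}+\ell^2k\le3\ell k^{3/2}.$$

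Third, for $a,b\in\mathcal F$,
$$\|D_aVD_b\|_F\le\ell/\sqrt n,\qquad\|D_aVD_b\|\le C\ell\mu\log n/\sqrt n. \tag{6}$$
The first bound follows from the entrywise bound on $B$. For the second, write $|a_i|=\int_0^\mu\mathbf 1\{|a_i|>x\}\,dx$, and likewise for $b$. The level set at $x$ has at most $\min(n,x^{-2})$ elements. Hence the norm is at most
$$\frac\ell{\sqrt n}\int_0^\mu\!\!\int_0^\mu\big[\min(\sqrt n,1/x)+\min(\sqrt n,1/y)\big]\,dx\,dy,$$
which gives (6).

### Step 2: Flat vectors

For $a,b,a',b'\in\mathcal F$, equation (4) reads
$$T(ab^T,a'b'^T)=n(a\odot a')^TB(b\odot b')-nQ,$$
where
$$Q=\operatorname{Re}\operatorname{tr}(D_aVD_bV^*D_{a'}VD_{b'}V^*).$$
By (5) with $k=\lfloor\mu^{-2}\rfloor$, the first term equals $\langle a,a'\rangle\langle b,b'\rangle+O(\ell\mu)$ on $\mathcal E$.

To find $\mathbb EQ$, put $W=VD_bV^*$ and $W'=VD_{b'}V^*$. By permutation invariance, $\mathbb EW_{ik}W'_{ki}$ takes one value $x_0$ for $i=k$ and one value $x_1$ for $i\ne k$. Since $b$ has zero sum,
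$$x_0=\langle b,b'\rangle(\mathbb EB_{11}^2-\mathbb EB_{11}B_{12})=O(n^{-2}).$$
Also $x_0+(n-1)x_1=\mathbb E(WW')_{11}=\langle b,b'\rangle/n$, so $x_1=O(n^{-2})$. Since $a$ has zero sum,
$$\mathbb EQ=\langle a,a'\rangle(x_0-x_1)=O(n^{-2}).$$

For $V,V'\in\mathcal E$, telescope $Q(V)-Q(V')$ into four terms. Up to relabelling and adjoints, each has the form
$$\operatorname{Re}\operatorname{tr}\big[(V-V')(D_bV_1^*D_{a'})V_2(D_{b'}V_3^*D_a)\big],\qquad V_1,V_2,V_3\in\{V,V'\}.$$
By (6), $Q$ is therefore Lipschitz on $\mathcal E$ with constant $C\ell^2\mu\log n/n$. Moreover, $Q$ is multilinear in the four vectors and bounded by the product of their norms.

Apply (2) with $x=\ell$ to all quadruples from an $n^{-2}$-net of $\mathcal F$. There are at most $(3n^2)^{4n}$ quadruples, and each fails with probability at most $2e^{-(n-2)\ell^2/24}$. Outside a further event of probability $e^{-\ell}$, we obtain
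$$\big|T(ab^T,a'b'^T)-\langle a,a'\rangle\langle b,b'\rangle\big|\le C\ell^3\mu\log n\le n^{-1/60} \tag{7}$$
simultaneously for all $a,b,a',b'\in\mathcal F$. In particular, the vectors may depend on $V$.

### Step 3: The singular vectors are flat

Regard $X=Y/n$ as an $n\times n$ matrix, so that $\|X\|\le\sqrt n$. Put
$$H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad G=(H-z)^{-1}=\begin{pmatrix}P&M\\M^T&R\end{pmatrix},\qquad\operatorname{Im}z=\eta=n^{-1/5}.$$
Each block of $G$ has norm at most $1/\eta$. Let $g=\operatorname{tr}P/n=\operatorname{tr}R/n$. Then
$$\langle Y,M\rangle=n^2(1+zg),\qquad n\,dM[Z]=-PZR-MZ^TM.$$
We insert these into (3), using
$$T(E_{ij},E_{kl})=nB_{ij}\delta_{ik}\delta_{jl}-n\operatorname{Re}(V_{ij}\bar V_{kj}V_{kl}\bar V_{il}).$$

On $\mathcal E$, the four resulting terms are estimated as follows.

- The first part of $T$ applied to $PZR$ gives $\sum nB_{ij}P_{ii}R_{jj}$. By (5) with $k=n$, this is $n^2g^2+O(\ell n^{3/2}\eta^{-2})$.
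- For the second part applied to $PZR$, fix $i,k$. The vector $(V_{ij}\bar V_{kj})_j$ has squared norm at most $\ell^2/n$. The term is thus at most $\ell^2\|R\|\sum_{i,k}|P_{ik}|\le\ell^2n^{3/2}\eta^{-2}$ in modulus.
- The first part applied to $MZ^TM$ is at most $\ell^2\|M\|_F^2\le\ell^2n\eta^{-2}$ in modulus.
- Up to sign, the second part applied to $MZ^TM$ is the average of $n\operatorname{tr}[(V(\bar V\odot M)^T)^2]$ and the same expression with $V$ conjugated. It is also at most $\ell^2\|M\|_F^2$ in modulus.

All terms are polynomially bounded, so $\mathcal E^c$ contributes $o(1)$. As $\ell^2n^{-1/2}\eta^{-2}\to0$, we obtain, uniformly in $\operatorname{Re}z$,
$$1+z\,\mathbb Eg+\mathbb Eg^2=o(1). \tag{8}$$

On $\mathcal E$, the map $V\mapsto X$ is $2\ell$-Lipschitz, so each $G_{ii}$ is $2\ell\eta^{-2}$-Lipschitz. Permutation invariance gives $\mathbb EG_{ii}=\mathbb Eg=:g_0$. By (2) with $x=\ell/\sqrt n$, we have $G_{ii}=g_0+o(1)$ on $\mathcal E$, except with probability $Ce^{-\ell^2/C}$.

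It follows that $\mathbb Eg^2=g_0^2+o(1)$, and (8) gives
$$(\operatorname{Im}g_0)^2\le|g_0|\,|g_0+z|=1+o(1).$$
Take a union bound over $i$ and over $\operatorname{Re}z\in\eta\mathbb Z\cap[0,\sqrt n]$. Outside a further event of probability $e^{-\ell}$, we have $\operatorname{Im}G_{ii}\le2$ at all these points.

The vector $(u_\alpha,w_\alpha)/\sqrt2$ is an eigenvector of $H$ whose eigenvalue lies within $\eta$ of the grid. The spectral decomposition of $\operatorname{Im}G_{ii}$ then gives
$$\|u_\alpha\|_\infty^2,\ \|w_\alpha\|_\infty^2\le8\eta\le\mu^2.$$
Together with (7), this proves $\Pr(\Theta>n^{-1/60})\le3e^{-\ell}\le e^{-L^2}$ for $L=n^{1/300}$. The bound $\Theta\le3n$ is immediate from (4).

### Step 4: Nondegeneracy

Let $K$ be skew-symmetric and tridiagonal with superdiagonal entries $1$. For $V=e^{\epsilon K}$,
$$B^TB=I-2\epsilon^2\Lambda_0+O(\epsilon^3),$$
where $\Lambda_0$ is the Laplacian of a path, which has simple eigenvalues. For small $\epsilon>0$, the determinant and the discriminant of $B^TB$ are therefore both nonzero. They are analytic functions on the connected groups $SO(n)$ and $U(n)$, so they vanish only on null sets. $\square$

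## 6 The smallest singular value

From now on, $Y$ is any $c$-isotropic map, and constants may depend on $c$. For $t\ge0$ define
$$\pi_\alpha=\frac t{\xi_\alpha^2+t^2},\qquad\phi_\alpha=\frac{\xi_\alpha}{\xi_\alpha^2+t^2},\qquad p(t)=\sum_\alpha\pi_\alpha,\qquad q(t)=\sum_\alpha\phi_\alpha,$$
and
$$\nu(t)=\sum_\alpha(\xi_\alpha^2+t^2)^{-1/2},\qquad N(t)=t\nu(t),\qquad\Delta(t)=\mathbb E[\Theta N(t)^2].$$
Note that $p^2+q^2\le\nu^2$ and $tp\le N\le n-1$. We write $\partial_\alpha=\partial/\partial\xi_\alpha$ and $M_t=Y(Y^TY+t^2)^{-1}$.

**Lemma 4.** *Let $F\ge0$ be a function of the singular values that is almost surely differentiable at $\xi$, and suppose $FM_t$ is Lipschitz in $Y$. Then*
$$
\begin{aligned}
&\Big|\mathbb E\Big[\Big(p^2-\sum_\alpha\phi_\alpha^2-1\Big)F+\sum_\alpha\phi_\alpha\partial_\alpha F\Big]\Big|\\
&\qquad\le\mathbb E\Big[\Theta\Big(\nu^2F+q\sum_\alpha|\partial_\alpha F|\Big)+\frac{1+tp}nF\Big].
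\end{aligned}
$$

*Proof.* Differentiation gives
$$
\begin{aligned}
dM_t[Z]&=t^2(YY^T+t^2)^{-1}Z(Y^TY+t^2)^{-1}-M_tZ^TM_t\\
&=\sum_{\alpha,\gamma}u_\alpha w_\gamma^T\big(\pi_\alpha\pi_\gamma\langle u_\alpha w_\gamma^T,Z\rangle-\phi_\alpha\phi_\gamma\langle u_\gamma w_\alpha^T,Z\rangle\big).
\end{aligned}
$$
Hence $\operatorname{div}_TM_t$ is within $\Theta(p^2+q^2)$ of $p^2-\sum\phi_\alpha^2$.

Next, $M_t=\sum\phi_\alpha u_\alpha w_\alpha^T$ and $\nabla F=\sum(\partial_\alpha F)u_\alpha w_\alpha^T$. So $T(M_t,\nabla F)$ is within $\Theta q\sum|\partial_\alpha F|$ of $\sum\phi_\alpha\partial_\alpha F$.

Finally, $\langle Y,M_t\rangle=n-1-tp$. Apply (3) to $FM_t$ and divide by $n$. $\square$

We use Lemma 4 with three choices of $F$. The first controls the number of small singular values, the second gives a differential equation, and the third converts its solution into the distribution of $\xi_1$.

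*Proof of Theorem 2.*

### Step 1: Counting small singular values

Write $\nu_1=\nu(1)\le n$. Take $t\ge1$, $r=L$ and $F=p^{r-2}$. We have $\sum\phi_\alpha^2\le p$, $\phi_\alpha\le1/2$ and $\partial_\alpha p=-2\pi_\alpha\phi_\alpha$. Thus $\sum|\partial_\alpha F|\le rF$, and Lemma 4 gives
$$\mathbb Ep^r\le\mathbb E\big[p^{r-2}(p+2+r+\Theta\nu_1^2+r\Theta\nu_1)\big].$$
Use $p\le(p^2+1)/2$ and Hölder's inequality. Writing $\|\cdot\|_r$ for the $r$-th moment norm, we get
$$\|p(t)\|_r^2\le Cr\big(1+\|\Theta(1+\nu_1^2)\|_{r/2}\big)\le CL\big(1+L^{-5}\|\nu_1\|_r^2\big).$$
Here the event $\Theta>L^{-5}$ contributes at most $6n^3e^{-2L}$ to the middle norm.

Since $-\nu'(t)\le p(t)/t$ and $\nu(n)\le1$, we have $\nu_1\le1+\int_1^np(t)\,dt/t$. Therefore
$$\|\nu_1\|_r\le C\sqrt L\log n+CL^{-2}\log n\,\|\nu_1\|_r.$$
It follows that $\|\nu_1\|_r\le L/e$, and Markov's inequality gives $\Pr(\nu_1>L)\le e^{-L}$. Consequently
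$$\Pr(\Theta\nu_1^2>L^{-3})\le2e^{-L},\qquad\mathbb E[\Theta\nu_1^2]\le2L^{-3}. \tag{9}$$

### Step 2: A differential equation

Define
$$f(t)=\prod_\alpha\frac{\xi_\alpha}{\sqrt{\xi_\alpha^2+t^2}},\qquad\psi(t)=\mathbb Ef(t).$$
The function $\psi$ decreases continuously from $\psi(0)=1$ and is smooth for $t>0$. Direct calculation gives
$$f''=\Big(p^2-\sum\phi_\alpha^2+\sum\pi_\alpha^2\Big)f,\qquad\phi_\alpha\partial_\alpha f=\pi_\alpha^2f,\qquad0\le\partial_\alpha f\le\pi_\alpha. \tag{10}$$
Also $f\le e^{-tp/2}$, so $tpf\le1$. Lemma 4 with $F=f(t)$ yields
$$|\psi''-\psi|\le\mathbb E[\Theta(\nu^2f+pq)]+2/n. \tag{11}$$

To integrate this error near zero, note that
$$\nu(y)^2\le\nu(t)^2\,\frac{\xi_1^2+t^2}{\xi_1^2+y^2}\quad(y\le t),\qquad f(y)\le\frac{\xi_1}{\sqrt{\xi_1^2+y^2}}. \tag{12}$$
These give
$$\int_0^ty\,\nu(y)^2f(y)\,dy\le\nu(t)^2(\xi_1^2+t^2)\Big(1-\frac{\xi_1}{\sqrt{\xi_1^2+t^2}}\Big)\le N(t)^2.$$
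Since $yp(y)\le N(t)$ for $y\le t$, we also have
$$\int_0^ty\,p(y)q(y)\,dy\le N(t)\sum_\alpha\arctan(t/\xi_\alpha)\le2N(t)^2.$$

In particular, $y|\psi''(y)-\psi(y)|$ is integrable at zero. A bounded solution of $h''=h$ on $(0,\infty)$ with $h(0+)=0$ vanishes, so
$$\psi(t)-e^{-t}=\int_0^\infty e^{-\max(t,y)}\sinh(\min(t,y))\,(\psi-\psi'')(y)\,dy.$$
The kernel is at most $y$ for $y\le t$ and at most $te^{t-y}$ for $y\ge t$. Its integral is at most $t$. Hence (11) gives
$$|\psi(t)-e^{-t}|\le3\Delta(t)+2t\int_t^\infty e^{t-y}\frac{\Delta(y)}{y^2}\,dy+\frac{2t}n. \tag{13}$$

### Step 3: Making the error relative

For $t\ge1$, equation (9) gives $\Delta(t)\le2L^{-3}t^2$. For $t\le1$, equation (12) gives
$$N(t)^2\le\nu_1^2\Big(t^2+\frac{t^2}{\xi_1^2+t^2}\Big)\le\nu_1^2\big(t^2+2(1-f(t))\big).$$
Put $\delta=e^{-L/2}$ and
$$K=1+\sup_{0<t\le1}\frac{1-\psi(t)}{t+\delta}<\infty.$$
Using (9), and $\Theta N^2\le3n^3$ on the exceptional event, we find
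$$\Delta(t)\le L^{-3}\big(t^2+2(1-\psi(t))+\delta\big)\le2KL^{-3}(t+\delta)\qquad(t\le1).$$

Insert these bounds into (13). Since $\log(1/\delta)=L/2$,
$$|\psi(t)-e^{-t}|\le CKL^{-2}t\qquad(\delta\le t\le1).$$
For $t<\delta$ we have $1-\psi(t)\le1-\psi(\delta)$. It follows that $K\le2+CKL^{-2}$, and so $K\le3$. Using (13) also for $1\le t\le\log n$, we conclude that
$$|\psi(t)-e^{-t}|+\Delta(t)\le CL^{-2}t\qquad(\delta\le t\le\log n). \tag{14}$$

### Step 4: Translating the spectrum

Fix $t>0$ with $\Pr(\xi_1=t)=0$. Put $\omega=\min(t,\xi_1)$ and $S=\sum\xi_\alpha^{-1}$, and define
$$I(y)=e^{(y-t^2)/2}\prod_\alpha\frac{\xi_\alpha}{\sqrt{\xi_\alpha^2+t^2-y}},\qquad F=\frac12\int_0^{\omega^2}I(y)\,dy.$$
We apply Lemma 4 to this $F$ with the field $M_0$. The operator on its left side is then
$$\mathcal D=\sum_\alpha\xi_\alpha^{-1}\partial_\alpha-\sum_\alpha\xi_\alpha^{-2}-1.$$
Differentiating the product gives $\mathcal DI=-2I'(y)$. Accounting for the upper limit of the integral,
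$$\mathcal DF=I(0)-I(\omega^2)+\mathbf 1\{\xi_1<t\}I(\xi_1^2)=e^{-t^2/2}f(t)-\mathbf 1\{\xi_1>t\}.$$

On $[0,t^2]$ we have $0\le I\le1$ and $0\le\partial_\alpha I\le1/\xi_\alpha$. Hence
$$S^2F+S\sum_\alpha|\partial_\alpha F|\le(\omega S)^2+\omega S\,\mathbf 1\{\xi_1<t\}\le2(\omega S)^2\le4N(t)^2.$$
The second inequality holds because $\omega S\ge1$ when $\xi_1<t$. The third holds because $\omega/\xi_\alpha\le\min(1,t/\xi_\alpha)$.

This estimate also bounds the derivative of the locally Lipschitz field $FM_0$ uniformly on invertible matrices. Moreover, $\|FM_0\|_F\le n\xi_1$. So $FM_0$ extends by zero to a Lipschitz field on all matrices, and Lemma 4 applies:
$$\big|\Pr(\xi_1>t)-e^{-t^2/2}\psi(t)\big|\le4\Delta(t)+t^2/n.$$
By right continuity, this holds for every $t>0$.

Combining it with (14),
$$\big|\Pr(\xi_1>t)-e^{-t-t^2/2}\big|\le CL^{-2}t\qquad(\delta\le t\le\log n).$$
For $t>\log n$, monotonicity bounds the left side by $CL^{-2}\log n$. Since $1-e^{-t-t^2/2}\ge\frac12\min(t,1)$, the relative error is at most $CL^{-2}\log n\le L^{-1}$ for all $t\ge\delta$. $\square$

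### Implications

For $A=V\Lambda V^T$, summing the entrywise variances in [1] gives
$$s\,\mathbb E\|R^s-A_d\|^2=\|\lambda\|^2-\|B\lambda\|^2,$$
where the expectation is over the queries. The eigenvector factor $\rho(V)=1-\sigma_{\min}^2(B)$ is therefore the exact maximum of $s\,\mathbb E\|R^s-A_d\|^2/\|A\|_F^2$ over symmetric matrices with eigenvectors $V$.

**Corollary 1.** *Let $V$ be Haar orthogonal, $c=1/300$ and $t\ge\exp(-n^c/2)$. Then*
$$\Pr\Big(\rho(V)\ge1-\frac{2t^2}{n^3}\Big)=\Pr\Big(\kappa_2(V\odot V)\ge\frac{n^{3/2}}{\sqrt2\,t}\Big)=\big(1+O(n^{-c})\big)\big(1-e^{-t-t^2/2}\big).$$

*Proof.* Both events equal $\{\xi_1\le t\}$. $\square$

For generic eigenvectors, the factor thus reduces the query bound by a proportion of order $n^{-3}$. The corollary also gives the law of the condition number for recovering the eigenvalues from the diagonal when the eigenvectors are known.

## 7 Several singular values

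*Proof of Theorem 3.* We show that all joint moments of $f$ approach their Gaussian values, and then recover the singular values from $f$.

### Step 1: A closed equation

For $x\in[0,\infty)^k$ put $F=\prod_{j=1}^kf(\sqrt{x_j})$ and $\Psi_k(x)=\mathbb EF$. The function $\Psi_k$ is symmetric, and smooth on the open orthant. At $t=\sqrt{x_1}$, equation (10) gives
$$\Big(p^2-\sum_\alpha\phi_\alpha^2\Big)F+\sum_\alpha\phi_\alpha\partial_\alpha F=\partial_t^2F+F\sum_{j\ge2}\sum_\alpha\frac{x_j}{(\xi_\alpha^2+x_1)(\xi_\alpha^2+x_j)}.$$
Since $\partial_{x_j}F=-\frac12F\sum_\alpha(\xi_\alpha^2+x_j)^{-1}$, the right side equals $\mathcal LF$, where
$$\mathcal L=4x_1\partial_{x_1}^2+2\partial_{x_1}+2\sum_{j\ge2}x_j\,\frac{\partial_{x_1}-\partial_{x_j}}{x_1-x_j}.$$
On smooth symmetric functions, the quotient extends continuously to $x_1=x_j$, where it equals $\frac12(\partial_{x_1}-\partial_{x_j})^2$.

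On the box $\Omega=[L^{-1},\log^2n]^k$ we have $\nu(\sqrt{x_j})^2\le L\nu_1^2$. Lemma 4, (9) and (10) therefore give
$$|\mathcal L\Psi_k-\Psi_k|\le CkL^{-2}\quad\text{on }\Omega. \tag{15}$$

### Step 2: The maximum principle

Let $D_k$ be the difference between $\Psi_k$ and its counterpart for the Gaussian model. Put $d_k=\sup|D_k|$ and $d_0=0$. Both models satisfy (14) and (15).

If some $x_j\le L^{-1}$, deleting that variable changes either moment by at most $1-\psi(L^{-1/2})\le2L^{-1/2}$. If some $x_j\ge\log^2n$, either moment is at most $\psi(\log n)\le L^{-1}$. Outside the interior of $\Omega$, we thus have
$$|D_k|\le d_{k-1}+4L^{-1/2}.$$

At an interior maximum of $D_k$, the gradient vanishes and the Hessian is negative semi-definite. Hence $\mathcal LD_k\le0$ there, including when coordinates coincide. By (15), such a maximum is at most $CkL^{-2}$. The same argument applies to $-D_k$. Induction gives $d_k\le C_kL^{-1/2}\to0$.

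### Step 3: Recovering the singular values

Put $\theta_\alpha=\xi_\alpha^{-2}$, extended by zeros, and $\tau=\sum\theta_\alpha$. The pair $(\tau,\theta)$ lies in
$$\mathcal S=\Big\{(\tau,\theta):\theta_1\ge\theta_2\ge\dots\ge0,\ \sum\theta_\alpha\le\tau\Big\}.$$
With the product topology, $\mathcal S$ is a Polish space in which the sets $\{\tau\le K\}$ are compact. Since $f(t)\le(1+t^2\tau)^{-1/2}$, we have $\Pr(\tau>t^{-2})\le4(1-\psi(t))$. By (14), the laws of $(\tau,\theta)$ are tight.

Extend $f$ to $\mathcal S$ by
$$f(t)^{-2}=e^{t^2\tau}\prod_\alpha(1+t^2\theta_\alpha)e^{-t^2\theta_\alpha}.$$
Then $0<f(t)\le1$, and $f(t)$ is continuous on $\mathcal S$ because $\theta_\alpha\le\tau/\alpha$. The right side is entire in $t^2$. Its zeros determine $\theta$, and its derivative at zero determines $\tau$. The map $(\tau,\theta)\mapsto(f(t))_{t\in\mathbb Q_{>0}}$ is thus continuous and injective, and so is a Borel isomorphism onto its image.

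Consider a subsequence along which $(\tau,\theta)$ converges in law in both models. By Step 2, the bounded variables $f(t)$ have the same joint moments under the two limits. The limits therefore coincide. Lemma 2 now identifies the limit of $(\xi_1,\dots,\xi_k)$. $\square$

## 8 Conclusion

### 8.1 Summary

For the first question, $\sigma_{\min}(V\odot\bar V)$ has scale $\sqrt{2/\beta}\,n^{-3/2}$ and follows Edelman's law, with small relative error down to stretched-exponential probabilities. For the second, the orthogonality constraints do not affect the limiting joint law. In both cases the limit is that of a *real* Gaussian matrix, even when $V$ is unitary.

### 8.2 Future Work

1. The restriction on $t$ in Theorem 2 comes from the exceptional events in the proof. Does the relative estimate for $V\odot\bar V$ hold for every $t>0$?
2. Theorem 1 controls the kernel throughout the spectrum. Combined with [4], it may give universality of the bulk singular values. The upper edge appears to need finer estimates.
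3. Only Sections 3.2 and 5 use Haar measure. Which other eigenvector distributions give an isotropic Hadamard square?
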